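# A Direct Proof of the Expressivity Theorem for MinMax Recurrent Neural Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Ronca's expressivity theorem for MinMax Recurrent Neural Cascades. The theorem makes three claims. First, a regular function of degree $n$ is implemented by an $\eta$-finite cascade of state degree $n$. Second, only regular functions are implemented. Third, only group-free functions are implemented with scalar states. For the first claim, we grow one network that maintains a set containing the current state of an automaton, and we shrink this set by a two-case rule until it is a singleton. The other claims follow because min and max create no new values and commute with thresholds. We assume neither the Krohn–Rhodes theorem, nor Metric Automata Theory, nor universal approximation.

## 1 Introduction

Expressivity results for layered recurrent networks are often obtained by decomposing an automaton with the Krohn–Rhodes theorem [2], building a neuron for each factor, and showing that the neurons can be assembled [3, 4].

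*MinMax recurrence*, introduced by Ronca [1], is the update
$$x_t=(R_t\otimes x_{t-1})\oplus s_t ,$$
where sums are maxima and scalar products are minima. The main expressivity theorem [1, Theorem 1] is proved along the route above. In addition to the Krohn–Rhodes theorem, its proof uses lemmas that carry realisations through parallel and serial composition, universal approximation with a perturbation analysis, and the transfer theorems and aperiodicity criterion of Metric Automata Theory [5]. We know of no other proof.

*Cascade decomposition* is the substantial ingredient, and it has several streamlined proofs. These include Ésik's [6] and the proof by local divisors of Diekert, Kufleitner and Steinberg [7]. The closest to our argument is Zeiger's holonomy method [8, 9], in particular as presented by Egri-Nagy and Nehaniv [10]. From that method we take the ideas of approximating a state by a set of states, and of identifying mutually reachable sets with one representative. We do not need its tiles, chains, subduction order or height function. We also never form a wreath product or verify a division, because we construct the network directly.

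**Overview.** The proof uses only elementary linear algebra and group theory.

- *Construction (§3, §4.1).* Every layer passes its input on, so anything computed once remains usable. All spaces are finite, so the feedforward maps are exact lookup tables. One induction handles updates that permute or reset (Lemma 2). A second reduces every automaton to such updates (Lemma 3). The main simplification is the rule (2) used there.
- *Upper bounds (§4).* A cascade reaches finitely many states. Each threshold bit of a scalar neuron is set, cleared or kept at every step, so these bits already form an identity-reset cascade.

The two neurons in Lemma 2 and the finiteness argument are those of [1], and we verify them here. The use of coset representatives goes back to Krasner and Kaloujnine [11]; Lemma 2 merges it with the usual treatment of resets, cf. [7, Proposition 2.7 and Lemma 2.9]. Thresholding is a standard device for max–min automata, cf. [12].

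## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Transformations of finite sets act on the right, on elements and on subsets, so $fg$ means first $f$ and then $g$. The notions in Theorem 1 are those of [1].

**MinMax algebra.** For $R\in\mathbb R^{d\times d}$ and $x,s\in\mathbb R^d$,
$$\big((R\otimes x)\oplus s\big)_i=\max\Big\{s_i,\ \max_j\min\{R_{ij},x_j\}\Big\}.$$
Each entry of the result is an entry of $R$, $x$ or $s$.

**Dynamical systems.** A system has metric spaces $X,U,Y$ of states, inputs and outputs, an initial state $x_0$, and continuous maps $f,h$. It evolves by
$$x_t=f(x_{t-1},u_t),\qquad y_t=h(x_{t-1},u_t,x_t).$$
Let $\Sigma,\Gamma$ be finite alphabets. The system *implements* $F:\Sigma^+\to\Gamma$ if there are continuous maps $\mathrm{enc}:\Sigma\to U$ and $\mathrm{dec}:Y\to\Gamma$ such that the inputs $u_i=\mathrm{enc}(a_i)$ always give $\mathrm{dec}(y_t)=F(a_1\cdots a_t)$. It is *$\eta$-finite* if $X$ and $U$ are finite unions of compact path-connected sets. Finite spaces qualify.

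**Automata.** An automaton consists of a finite set $Q$ on which the letters of $\Sigma$ act (its *semiautomaton*), a state $q_0$, and a map $\theta:Q\times\Sigma\to\Gamma$. It defines the function $F(wa)=\theta(q_0w,a)$, and such functions are *regular*. Its *transition monoid* consists of the transformations of $Q$ induced by words. A *subgroup* of a monoid is a subsemigroup that is a group.

An *identity-reset cascade* is a semiautomaton with states $P_1\times\dots\times P_m$ in which a letter applies to each coordinate either the identity or a constant map. The map applied to coordinate $i$ depends only on the letter and the old values of the coordinates before $i$.

A semiautomaton $(Q',\Sigma')$ *realises* $(Q,\Sigma)$ if there are nonempty sets $\alpha(q)\subseteq Q'$ and maps $\iota,\zeta$ such that
$$q'\iota(a)\in\alpha(qa),\qquad \zeta(q',\iota(a))=(q,a)\qquad\text{for all } q\in Q,\ a\in\Sigma,\ q'\in\alpha(q).$$
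A function is *group-free* if it is defined by an automaton whose semiautomaton is realised by an identity-reset cascade. Every semiautomaton realises itself.

## 3 Model

**Definition 1** ([1]). A *MinMax neuron* of dimension $d$ has states in $\mathbb R^d$ and dynamics $f(x,u)=(R(u)\otimes x)\oplus s(u)$, where $R$ and $s$ are multilayer perceptrons (MLPs). A *layer* runs finitely many neurons on a common input and has an MLP as its output function $h$. A *MinMax Recurrent Neural Cascade (RNC)* is a finite sequence of layers, each reading the output of its predecessor. Its *state degree* is the largest dimension of its neurons.

On finite domains, the restriction to MLPs costs nothing.

**Lemma 1.** *Every map from a finite set $E\subset\mathbb R^m$ to $\mathbb R^p$ is the restriction of an MLP.*

*Proof.* Take a linear form $\ell$ that is injective on $E=\{e_1,\dots,e_k\}$. Number the points and choose thresholds so that $c_1<\ell(e_1)<c_2<\dots<c_k<\ell(e_k)$. Let $\sigma$ be the logistic sigmoid. As $\lambda\to\infty$, the matrix with entries $\sigma(\lambda(\ell(e_i)-c_j))$ tends to a triangular matrix with unit diagonal, so it is invertible for large $\lambda$. The $k$ hidden units $\sigma(\lambda(\ell(\cdot)-c_j))$ then span all real functions on $E$. ∎

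These MLPs are analytic, as the appendix of [1] requires. Any other activation with the universal approximation property also works, since a dense linear subspace of $\mathbb R^E$ is all of $\mathbb R^E$.

**Growing a cascade.** Fix $\Sigma$ and $n\ge1$. We encode the letters as $1,\dots,|\Sigma|$ and append layers one at a time. Each new layer has the following form.

- Its input space is the output space of the preceding layer, or $[|\Sigma|]$ for the first layer.
- It has one neuron, with state space $[k]^d$ for some $k$ and some $d\le n$. The entries of $R$ and $s$ lie in $[k]$, so the update preserves this space.
- It outputs the whole triple $(x_{t-1},u_t,x_t)$.

Every space is thus a product of finite sets of integers, and Lemma 1 provides all the required MLPs.

**Definition 2.** A *signal* is a map $z$ from words to a finite set. We write $z_t$ for its value on the prefix $a_1\cdots a_t$ of the input. It is *available* if, for all inputs and all $t\ge1$, the value $z_t$ is one fixed function of the step-$t$ output of the cascade built so far. To *make a signal available* is to append layers until it is available.

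The letter $a_t$ is available from the start. Functions of available signals are available, and appending a layer preserves availability. By Lemma 1, the coefficients $R_t,s_t$ of a new neuron can be any available signals with entries in $[k]$.

## 4 Expressivity

**Definition 3** ([1]). The *degree* of a finite group is the least $d$ for which it embeds in the symmetric group $\mathsf S_d$. For a finite monoid $M$, let $\kappa(M)$ be the largest degree of a simple quotient of a subgroup of $M$, or $1$ if there is none. The *degree* of a regular function is $\kappa(M)$, where $M$ is the transition monoid of its minimal automaton.

**Theorem 1** ([1, Theorem 1]).

*(a) Each regular function of degree $n$ is implemented by some $\eta$-finite MinMax RNC of state degree $n$.*

*(b) A function implemented by a MinMax RNC is regular.*

*(c) A function implemented by a MinMax RNC of state degree one is group-free.*

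Part (a) uses Lemmas 2 and 3, which are proved in §4.1.

*Proof of (a).* Take the minimal automaton of the function, with states $Q$ and transition monoid $M$, and put $q_t=q_0a_1\cdots a_t$. Call a signal $B$ with values $B_t\subseteq Q$ an *enclosure* if
$$B_0=\{q_0\},\qquad B_{t-1}a_t\subseteq B_t\quad(t\ge1).$$
Every enclosure satisfies $q_t\in B_t$. Call a family of subsets of $Q$ *closed* if $M$ maps its members to members.

The enclosure with $B_t=Q$ for all $t\ge1$ is available from the start. Its values lie in the closed family of all subsets of $Q$. As long as the family has a member with at least two elements, Lemma 3 makes available an enclosure with values in a smaller closed family. This process ends, and then $B_t=\{q_t\}$.

So $q_t$ is available, and Lemma 2 makes $q_{t-1}$ available. Append one more layer with $k=1$ and $d=n$, so that the state degree is exactly $n$. The signal $\theta(q_{t-1},a_t)$ is now a function of the output, and we take this function as the decoder. All spaces are finite, so the decoder is continuous and the RNC is $\eta$-finite. ∎

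*Proof of (b).* Consider the runs of the RNC on all encoded words. The first layer receives finitely many distinct inputs. Suppose that a layer does. Let $V$ be the finite set of entries of its initial state and of the coefficients $R(u),s(u)$ of its neurons on these inputs. All its state coordinates stay in $V$. Hence it has finitely many distinct outputs, and the next layer also receives finitely many inputs.

The RNC therefore reaches finitely many joint states. The next joint state and the decoded output depend only on the current joint state and the letter. This is an automaton for the implemented function. ∎

*Proof of (c).* For each neuron, and each $v$ in the set $V$ of its layer, introduce the bit $b_t=\mathbf 1[x_t\ge v]$. Since $x_t\in V$, the bits of a neuron determine its state. From $x_t=\max\{s_t,\min\{R_t,x_{t-1}\}\}$ we get
$$
b_t=\begin{cases}
1&\text{if } s_t\ge v,\\
b_{t-1}&\text{if } s_t<v\le R_t,\\
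0&\text{if } s_t<v \text{ and } R_t<v.
\end{cases}
$$
The coefficients $R_t,s_t$ are determined by $a_t$ and the step-$(t-1)$ states of the earlier layers, hence by $a_t$ and the old bits of those layers.

List all bits layer by layer and update them by this rule. If the bits of the earlier layers form a pattern that occurs in no run, leave the bit unchanged. This defines an identity-reset cascade. Started from the bits of the initial state, it tracks the joint state of the RNC, which together with the next letter determines the next decoded output. The implemented function is therefore group-free. ∎

The characterisation in [1, Theorem 2] follows. An implementation has *positive margin* if, for some $\gamma>0$, the decoder is constant on the open $\gamma$-ball in $Y$ around each output that occurs.

**Corollary 1.** *MinMax RNCs implement exactly the regular functions, and those of state degree one implement exactly the group-free functions. Requiring $\eta$-finiteness or positive margin changes neither class.*

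*Proof.* Let a function be group-free, with $\alpha,\iota,\zeta$ as in §2. Run the identity-reset cascade on $\iota(a_1),\iota(a_2),\dots$ from a state in $\alpha(q_0)$. Lemma 2, with $n=1$ and the trivial group, makes the old and new values of its coordinates available one coordinate after another. The map $\zeta$ then gives $(q_{t-1},a_t)$, and hence the output. Theorem 1 gives the remaining inclusions. All the cascades we construct have finite spaces of integer vectors, so they are $\eta$-finite and have margin $1$. ∎

### 4.1 Capabilities of MinMax Cascades to Track an Automaton

We begin with signals that are permuted or reset at each step. One neuron tracks the permutations modulo a maximal normal subgroup. Undoing the tracked part leaves the same problem for a smaller group.

**Lemma 2.** *Let $G$ be a group of permutations of a finite set $P$, with $\kappa(G)\le n$. Let $z$ be a $P$-valued signal with $z_t=z_{t-1}\tau_t$, where $\tau$ is available and each $\tau_t$ is an element of $G$ or a constant map. Then $(z_{t-1},z_t)$ can be made available.*

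*In particular, the previous value of any available signal can be made available.*

*Proof.* The last assertion is the case where $G$ is trivial and $\tau_t$ is constant with value $z_t$. We prove the first by induction on $|G|$.

Suppose that $G$ is trivial, and identify $P$ with $[k]$. Append a scalar neuron with $x_0=z_0$. Use $(R_t,s_t)=(k,1)$ when $\tau_t$ is the identity, and $(R_t,s_t)=(c,c)$ when it is constant with value $c$. Then $x_t=z_t$, and the layer outputs both $x_{t-1}$ and $x_t$.

Otherwise, let $N$ be a maximal proper normal subgroup of $G$. The quotient $G/N$ is simple, so there is a homomorphism $\pi:G\to\mathsf S_d$ with kernel $N$ and $d\le n$. Put $g_t=\tau_t$ if $\tau_t\in G$, and $g_t=1$ otherwise. Let $p_t=g_1\cdots g_t$, with $p_0=1$. Append a neuron with state space $[d]^d$ and
$$x_0=(1,2,\dots,d),\qquad s_t=(1,\dots,1),\qquad (R_t)_{ij}=\begin{cases}d&\text{if } i=j\,\pi(g_t),\\ 1&\text{otherwise.}\end{cases}$$
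Its update moves the entry in position $j$ to position $j\,\pi(g_t)$. So the number $j$ occupies position $j\,\pi(p_t)$ of $x_t$, and $x_t$ determines the coset $Np_t$.

Fix a representative of each coset, and let $r_t$ be the representative of $Np_t$. Both $r_{t-1}$ and $r_t$ are now available. The signal $z'_t=z_tr_t^{-1}$ satisfies
$$z'_t=z'_{t-1}\tau'_t,\qquad\text{where } \tau'_t=r_{t-1}\tau_tr_t^{-1}\text{ is available.}$$
If $\tau_t$ is constant, so is $\tau'_t$. If $\tau_t\in G$, then $\pi(\tau'_t)=\pi(p_{t-1}g_tp_t^{-1})=1$, so $\tau'_t\in N$. Since $\kappa(N)\le\kappa(G)$, the induction hypothesis makes $(z'_{t-1},z'_t)$ available. Then so is $(z_{t-1},z_t)=(z'_{t-1}r_{t-1},\,z'_tr_t)$. ∎

We turn to the refinement of enclosures, for an automaton whose transition monoid $M$ satisfies $\kappa(M)\le n$. We forbid a few of the largest sets. The new enclosure copies the image of the old one whenever that image is allowed. At the other steps the letter acts bijectively on the old enclosure, which lets us apply Lemma 2.

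**Lemma 3.** *Let $\mathcal B$ be a closed family having a member with at least two elements. If an enclosure $B$ with values in $\mathcal B$ is available, then one can make available an enclosure with values in a closed family $\mathcal B'\subsetneq\mathcal B$.*

*Proof.* **The smaller family.** Among the members of $\mathcal B$ of largest size, choose $Z$ whose orbit $ZM=\{Zm:m\in M\}$ is as large as possible. Let
$$\mathcal K=\{D\in\mathcal B: Z\in DM\},\qquad \mathcal B'=\mathcal B\setminus\mathcal K .$$
For $D\in\mathcal K$ we have $|D|\ge|Z|$ and $DM\supseteq ZM$. The choice of $Z$ forces equality in both, so $|D|=|Z|$ and $D\in ZM$. If $D\in\mathcal B$ and $Dm\in\mathcal K$, then $D\in\mathcal K$. Hence $\mathcal B'$ is closed. It omits $Z$, and it contains $B_0=\{q_0\}$ because $|Z|\ge2$.

**The group.** Let $M_Z=\{m\in M:Zm=Z\}$. The restrictions of its elements to $Z$ form a finite monoid of permutations, hence a group $G$. By a standard argument, $G$ is a quotient of a subgroup of $M$. Namely, take a minimal subsemigroup $H$ of $M_Z$ that restricts onto $G$. For $m\in H$, the subsemigroups $mH$ and $Hm$ also restrict onto $G$. Thus $mH=H=Hm$, and $H$ is a group. It follows that $\kappa(G)\le\kappa(M)\le n$.

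For each $D\in\mathcal K$, fix a bijection $\varphi_D:D\to Z$ that is the restriction of an element of $M$. Then
$$\varphi_D^{-1}\,a\,\varphi_{Da}\in G\qquad\text{whenever } a\in\Sigma \text{ and } D,\,Da\in\mathcal K. \tag{1}$$
Indeed, since $D\in ZM$, some element of $M$ restricts to a bijection $\psi:Z\to D$. The map in (1) equals $(\psi\varphi_D)^{-1}(\psi a\varphi_{Da})$, and both bracketed maps belong to $G$.

**The new enclosure.** Put $C_t=B_{t-1}a_t\in\mathcal B$, and define
$$
B'_0=\{q_0\},\qquad
B'_t=\begin{cases}
B'_{t-1}a_t&\text{if } C_t\in\mathcal K,\\
C_t&\text{if } C_t\notin\mathcal K.
\end{cases}\tag{2}
$$
Since $\mathcal B'$ is closed, every $B'_t$ lies in $\mathcal B'$. Starting from $B'_0=B_0$, induction on $t$ gives
$$B'_{t-1}a_t\subseteq B'_t\subseteq C_t\subseteq B_t .$$
So $B'$ is an enclosure.

**Availability.** By Lemma 2, make $B_{t-1}$ available, and with it $C_t$. Define a signal whose values are subsets of $Z$ by
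$$z_t=\begin{cases}B'_t\,\varphi_{B_t}&\text{if } B_t\in\mathcal K,\\ \emptyset&\text{otherwise.}\end{cases}$$
There are two kinds of step.

- If $C_t\in\mathcal K$, then $B_{t-1}\in\mathcal K$. Also $B_t=C_t$, because $C_t\subseteq B_t$ and $C_t$ has the largest size in $\mathcal B$. Hence $z_t=z_{t-1}\,(\varphi_{B_{t-1}}^{-1}a_t\varphi_{B_t})$, and the bracketed map is in $G$ by (1).
- If $C_t\notin\mathcal K$, then $B'_t=C_t$. So $z_t$ is obtained from $z_{t-1}$ by a constant map, whose value is determined by $C_t$ and $B_t$.

In both cases the map applied to $z_{t-1}$ is a function of the available triple $(B_{t-1},a_t,B_t)$. Lemma 2, for the faithful action of $G$ on the subsets of $Z$, makes $z_t$ available. Finally, $B'_t$ equals $z_t\varphi_{B_t}^{-1}$ if $C_t\in\mathcal K$, and $C_t$ otherwise. So $B'$ is available. ∎

## 5 Conclusion

The expressivity theorem for MinMax RNCs, including its bound on the state degree, follows from exact interpolation, two short inductions and a threshold argument. Both inductions work in the same way: they change coordinates by an available bijection, after which each step is a reset or an element of a known group.

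**Limitations.** We treat only the expressivity results of [1], and not its separate results on complexity, stability and gradients. We also make no attempt to minimise depth. Each use of Lemma 3 appends at most $2+\log_2(|Q|!)$ layers, so the construction has at most $2^{|Q|}\big(2+\log_2(|Q|!)\big)$ layers.
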